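\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of a boundary observability estimate for the 1d wave equation with a bounded potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Claret's observability estimate for the wave equation on $(0,1)$ with a bounded potential $A(x,t)$, an $L^2$ source and Dirichlet--Neumann conditions, observed at the Neumann end. The proof combines d'Alembert's formula with one application of Young's convolution inequality, and uses no energy estimate. It covers every time $T\geq 2$ and gives the constant $5\exp\big(16\|A\|_{L^\infty}^{1/2}\big)$, which does not depend on $T$.
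\end{abstract}

\section{Introduction and main result}

Throughout, $\Omega:=(0,1)$ and $Q_T:=\Omega\times(0,T)$ for $T>0$. The space $H^1_{(0)}(\Omega)$ consists of the functions $z\in H^1(\Omega)$ vanishing at $0$ and carries the norm $\|\partial_xz\|_{L^2(\Omega)}$. Its dual, with the dual norm, is $H^{-1}_{(0)}(\Omega)$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. Given a potential $A\in L^\infty(Q_T)$, a source $B\in L^2(Q_T)$ and data $(\varphi_0,\varphi_1)\in L^2(\Omega)\times H^{-1}_{(0)}(\Omega)$, we study the system
\begin{equation}\tag{$\star$}\label{system}
\left\lbrace
\begin{aligned}
&\partial_{tt}\varphi-\partial_{xx}\varphi+A\varphi=B, && Q_T,\\
&\varphi(0,\cdot)=0,\quad \partial_x\varphi(1,\cdot)=0, && (0,T),\\
&\big(\varphi(\cdot,0),\partial_t\varphi(\cdot,0)\big)=(\varphi_0,\varphi_1), && \Omega.
\end{aligned}
\right.
\end{equation}
Solutions are understood by transposition (Definition \ref{def}), and the existence of the trace $\varphi(1,\cdot)$ is part of Proposition \ref{prop}. We prove the following result.

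\begin{theorem}\label{main}
Assume $T\geq2$. For all $A\in L^\infty(Q_T)$, $B\in L^2(Q_T)$ and $(\varphi_0,\varphi_1)\in L^2(\Omega)\times H^{-1}_{(0)}(\Omega)$, every transposition solution $\varphi$ of \eqref{system} satisfies
\begin{equation}\tag{Obs}\label{obs}
\|(\varphi_0,\varphi_1)\|^2_{L^2(\Omega)\times H^{-1}_{(0)}(\Omega)}
\leq 5\,e^{16\sqrt{\|A\|_{L^\infty(Q_T)}}}\Big(\|\varphi(1,\cdot)\|^2_{L^2(0,T)}+\|B\|^2_{L^2(Q_T)}\Big).
\end{equation}
\end{theorem}

For $T>2$ and with a constant $Ce^{C\sqrt{\|A\|_{L^\infty}}}$, $C=C(\Omega,T)$, this is the main theorem of Claret \cite[Theorem 1]{Cla24}. The inequality with an unspecified dependence on $A$ is older, see \cite[Section 2.4]{Cor07}. The square root is the essential point. It leads in \cite[Theorems 2 and 3]{Cla24} to the Neumann controllability of semi-linear equations whose non-linearity grows at most like a small multiple of $|r|\ln^2|r|$.

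The proof in \cite{Cla24} adapts the method of Zuazua \cite[Section 3]{Zua93}. It starts from energy and trace estimates with constant $Ce^{C\sqrt{\|A\|_{L^\infty}}}$, first in the energy space and then in $L^2\times H^{-1}_{(0)}$. An auxiliary problem with $x$ and $t$ exchanged bounds $\varphi$ on $\Omega\times(1,T-1)$. A non-local multiplier with a time cut-off then recovers $\partial_t\varphi$, a backward energy estimate returns to $t=0$, and the source is handled by splitting the solution. Recently, Ervedoza, Imba, Mercado and Osses \cite[Theorems 2.1 and 2.3]{EIMO26} obtained one-dimensional Carleman estimates which also give the square root. They allow variable speeds, and treat Dirichlet conditions, finite-energy data and times above the critical one. Their argument is a weighted sidewise energy estimate, followed by a weighted energy estimate in time with a cut-off.

Here we regard $F:=B-A\varphi$ as a source for the free wave equation. D'Alembert's formula, written from the side $x=1$, bounds the initial data by $\varphi(1,\cdot)$ and by $F$ on a trapezoid $D$. The same formula expresses $\varphi$ at a point of $D$ through $\varphi(1,\cdot)$ and the values of $F$ at points where a certain weight is larger. Young's inequality then absorbs $A\varphi$ on the whole of $D$ at once. We need no a priori estimate for \eqref{system}, no multiplier and no cut-off, and we never estimate a derivative of $\varphi$ inside $Q_T$.

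The ingredients have a long history. The exchange of $x$ and $t$ is taken from \cite{Zua93,Cla24}, and exponentially weighted norms for hyperbolic integral equations go back to Bielecki \cite{Bie56}. Characteristics are used for this observability problem in \cite[Section 2.4]{Cor07}. Integral equations of d'Alembert type are used for Dirichlet control in the critical time, with a variable potential, by Abdukarimov and Kritskov \cite{AK13}; see also \cite{Abd16} for a Neumann control. We therefore claim no priority for the endpoint $T=2$, nor for the gain of two powers of the large parameter in Lemma \ref{lem}, which is also that of \cite{EIMO26}. Our contribution is the short argument, and in particular the discontinuous weight \eqref{weight}, which lets one estimate replace both the sidewise and the backward propagation.

\medskip

\textbf{Outline.} Section \ref{sec2} justifies d'Alembert's formula for transposition solutions. Section \ref{sec3} contains the weighted estimate and the proof of Theorem \ref{main}. Section \ref{sec4} gathers a few comments.

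\section{Linear wave equation and boundary trace}\label{sec2}

We use the same notion of solution as \cite[Definition 2]{Cla24}.

\begin{definition}\label{def}
A function $\varphi\in L^2(Q_T)$ is a \textbf{transposition solution} of \eqref{system} if, for every $f\in L^2(Q_T)$,
\begin{equation}\label{transp}
\int_{Q_T}\varphi f\dd x\dd t=\int_{Q_T}Bw\dd x\dd t+\langle\varphi_1,w(\cdot,0)\rangle-\int_\Omega\varphi_0\,\partial_tw(\cdot,0)\dd x,
\end{equation}
where $w$ is the finite-energy solution of $\partial_{tt}w-\partial_{xx}w+Aw=f$ with the boundary conditions of \eqref{system} and $w(\cdot,T)=\partial_tw(\cdot,T)=0$.
\end{definition}

Fix such a solution. Set $F:=B-A\varphi$ in $Q_T$ and $F:=0$ in the rest of $\Omega\times\mathbb R$, so that $F\in L^2(\Omega\times\mathbb R)$. For $(x,t)\in[0,1]\times\mathbb R$, let
\begin{equation*}
\Delta(x,t):=\big\{(y,s);\ y<1,\ \ s+y>t+x,\ \ s-y<t-x\big\}
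\end{equation*}
be the characteristic triangle with apex $(x,t)$ and base on the line $y=1$.

\begin{proposition}\label{prop}
The function $\varphi$ has an extension to $[0,1]\times\mathbb R$ such that $x\mapsto\varphi(x,\cdot)$ is continuous with values in $L^2_{\mathrm{loc}}(\mathbb R)$ and vanishes at $x=0$. The trace $g:=\varphi(1,\cdot)$ of this extension satisfies
\begin{equation}\label{parseval}
\|g\|_{L^2(-2,0)}=\sqrt2\,\|(\varphi_0,\varphi_1)\|_{L^2(\Omega)\times H^{-1}_{(0)}(\Omega)}
\end{equation}
and, for every $x\in[0,1]$ and almost every $t\in\mathbb R$,
\begin{equation}\label{dalembert}
2\varphi(x,t)=g(t+1-x)+g(t-1+x)-\int_{\Delta(x,t)}F.
\end{equation}
\end{proposition}

\begin{proof}
For $n\geq0$, let $\omega_n:=(n+\frac12)\pi$ and $e_n(x):=\sqrt2\cos(\omega_n(1-x))$. The families $(e_n)$ and $(e_n/\omega_n)$ are orthonormal bases of $L^2(\Omega)$ and $H^1_{(0)}(\Omega)$ respectively. Hence the squared norm of $(\varphi_0,\varphi_1)$ is $\sum(\alpha_n^2+\beta_n^2)$, where $\alpha_n:=\int_\Omega\varphi_0e_n$ and $\beta_n:=\langle\varphi_1,e_n/\omega_n\rangle$.

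Write $\varphi=\sum a_n(t)e_n(x)$ and $F=\sum F_n(t)e_n(x)$. For $w=\theta(t)e_n(x)$ with $\theta\in\mathcal C^\infty_c([0,T))$, identity \eqref{transp} is the weak form of $a_n''+\omega_n^2a_n=F_n$, $a_n(0)=\alpha_n$, $a_n'(0)=\omega_n\beta_n$. Thus
\begin{equation*}
a_n(t)=\alpha_n\cos\omega_nt+\beta_n\sin\omega_nt+r_n(t),\qquad
r_n(t):=\frac1{\omega_n}\int_0^t\sin\big(\omega_n(t-s)\big)F_n(s)\dd s.
\end{equation*}
We use this formula to define $a_n$ on all of $\mathbb R$. The functions $\cos\omega_nt$, $\sin\omega_nt$ ($n\geq0$) are orthonormal in $L^2(J)$ for every interval $J$ of length $2$. Moreover, $|e_n|\leq\sqrt2$, and the Cauchy--Schwarz inequality gives
\begin{equation*}
\sum\|r_n\|_{L^\infty(\mathbb R)}\leq\Big(T\sum\omega_n^{-2}\Big)^{1/2}\|F\|_{L^2(Q_T)}<\infty.
\end{equation*}
So $\sum a_ne_n(x)$ converges in $L^2(J)$, uniformly in $x\in[0,1]$. Its sum is the required extension, and it vanishes at $x=0$ because each $e_n$ does. Since $e_n(1)=\sqrt2$ and $r_n(t)=0$ for $t\leq0$, orthonormality on $J=(-2,0)$ gives \eqref{parseval}.

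Finally, each term $u=a_ne_n$ solves $\partial_{xx}u-\partial_{tt}u=-F_ne_n$ with $\partial_xu(1,\cdot)=0$. The classical d'Alembert formula, with $1-x$ as the evolution variable, reads
\begin{equation*}
2u(x,t)=u(1,t+1-x)+u(1,t-1+x)-\int_{\Delta(x,t)}F_ne_n
\end{equation*}
(it extends from smooth $a_n$ to $a_n\in H^2_{\mathrm{loc}}(\mathbb R)$ by mollification). Summing over $n$ gives \eqref{dalembert}.
\end{proof}

At $x=0$, formula \eqref{dalembert} becomes
\begin{equation}\label{reflection}
g(t-1)=-g(t+1)+\int_{\Delta(0,t)}F\qquad\text{for a.e. }t\in\mathbb R.
\end{equation}

\begin{remark}
In \cite{Cla24}, the trace is defined by density from finite-energy solutions. It agrees with $g$ on $(0,T)$. Indeed, the two coincide for finite-energy solutions, which are continuous on $\overline{Q_T}$. The bounds above show that $g\in L^2(0,T)$ depends continuously on $(\varphi_0,\varphi_1,F)$, and $F\in L^2(Q_T)$ depends continuously on the data by \eqref{transp}.
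\end{remark}

\section{Observability estimate}\label{sec3}

From now on $T\geq2$, so that $Q_T$ contains the trapezoid $D:=\{(x,t);\ 0<x<1,\ 0<t<1+x\}$. We cut $D$ along the characteristic $t+x=1$ (see Figure \ref{fig}) and define the weight
\begin{equation}\label{weight}
\rho(x,t):=\begin{cases}
1+x&\text{in } D_+:=D\cap\{t+x\geq1\},\\
t&\text{in } D_-:=D\cap\{t+x<1\}.
\end{cases}
\end{equation}
Note that $0<t\leq\rho(x,t)\leq2$ in $D$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2]
\begin{scope}
\fill[gray!35] (0.45,1.1)--(1,0.55)--(1,1.65)--cycle;
\draw (0,0)--(1,0)--(1,2)--(0,1)--cycle;
\draw[very thick] (1,0)--(1,2);
\draw[dashed] (0,1)--(1,0);
\fill (0.45,1.1) circle (0.02) node[left] {$p$};
\node at (0.78,1.1) {\small $R(p)$};
\node at (0.28,0.28) {\small $D_-$};
\node at (0.55,0.68) {\small $D_+$};
\node[left] at (0,0) {\small $(0,0)$};
\node[left] at (0,1) {\small $(0,1)$};
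\node[right] at (1,0) {\small $(1,0)$};
\node[right] at (1,2) {\small $(1,2)$};
\end{scope}
\begin{scope}[xshift=2.4cm]
\fill[gray!35] (0.3,0.25)--(1,0.95)--(1,1.55)--(0,0.55)--cycle;
\draw (0,0)--(1,0)--(1,2)--(0,1)--cycle;
\draw[very thick] (1,0)--(1,2);
\draw[dashed] (0,1)--(1,0);
\fill (0.3,0.25) circle (0.02) node[below] {$p$};
\node at (0.68,0.93) {\small $R(p)$};
\end{scope}
\end{tikzpicture}
\caption{The trapezoid $D$ in the $(x,t)$-plane, and the set $R(p)$ of the proof of Lemma \ref{lem}. \textbf{Left:} $p\in D_+$. \textbf{Right:} $p\in D_-$. The thick side is observed.}\label{fig}
\end{figure}

\begin{lemma}\label{lem}
For every $\lambda>0$,
\begin{equation}\label{carleman}
\|e^{\lambda\rho}\varphi\|_{L^2(D)}\leq e^{2\lambda}\|g\|_{L^2(0,2)}+\frac4{\lambda^2}\|e^{\lambda\rho}F\|_{L^2(D)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $p=(x,t)\in D$. If $p\in D_+$, we use \eqref{dalembert} as it stands. If $p\in D_-$, the time $t-1+x$ is negative, and we replace $g(t-1+x)$ by means of \eqref{reflection} at time $t+x$. Since $\Delta(x,t)\subset\Delta(0,t+x)$, we get, for almost every $p\in D$,
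\begin{equation}\label{pointwise}
|\varphi(p)|\leq h(p)+\frac12\int_{R(p)}|F|,\qquad
R(p):=\begin{cases}\Delta(x,t)&\text{if }p\in D_+,\\ \Delta(0,t+x)\setminus\Delta(x,t)&\text{if }p\in D_-,\end{cases}
\end{equation}
where $h(p):=\frac12|g(t+1-x)|+\frac12|g(t+x\mp1)|$ for $p\in D_\pm$. For fixed $x$, both arguments of $g$ lie in $(0,2)$ and are translates of $t$ modulo $2$, while $t$ ranges over an interval of length less than $2$. Hence $\|h\|_{L^2(D)}\leq\|g\|_{L^2(0,2)}$.

We claim that every $q=(y,s)\in R(p)$ belongs to $D$ and satisfies
\begin{equation}\label{growth}
\rho(q)-\rho(p)\geq|q-p|_\infty:=\max\big(|y-x|,|s-t|\big).
\end{equation}
In both cases $0<y<1$.
\begin{itemize}
\item If $p\in D_+$, then $s+y>t+x\geq1$ and $s-y<t-x<1$. So $q\in D_+$ and $\rho(q)-\rho(p)=y-x>|s-t|$.
\item If $p\in D_-$, then $s+y>t+x$ and $t-x\leq s-y<t+x<1$. So $s-t\geq|y-x|$ and $q\in D$, and $\rho(q)-\rho(p)\geq s-t$.
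\end{itemize}
This proves the claim. Multiplying \eqref{pointwise} by $e^{\lambda\rho(p)}$ and using \eqref{growth}, we find
\begin{equation*}
e^{\lambda\rho(p)}|\varphi(p)|\leq e^{2\lambda}h(p)+\int_Dk(p-q)\,e^{\lambda\rho(q)}|F(q)|\dd q,\qquad k(z):=\tfrac12e^{-\lambda|z|_\infty}.
\end{equation*}
Since $\|k\|_{L^1(\mathbb R^2)}=\frac12\int_0^\infty8re^{-\lambda r}\dd r=4/\lambda^2$, Young's inequality $\|k*f\|_{L^2}\leq\|k\|_{L^1}\|f\|_{L^2}$ gives \eqref{carleman}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $M:=\|A\|_{L^\infty(Q_T)}$. If $M>0$, take $\lambda:=3\sqrt M$. From $|F|\leq|B|+M|\varphi|$ and \eqref{carleman},
\begin{equation*}
\|e^{\lambda\rho}F\|_{L^2(D)}\leq e^{2\lambda}\big(\|B\|_{L^2(Q_T)}+M\|g\|_{L^2(0,2)}\big)+\tfrac49\|e^{\lambda\rho}F\|_{L^2(D)}.
\end{equation*}
The last term is finite and can be absorbed. As $\rho\geq0$, we obtain
\begin{equation}\label{boundF}
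\|F\|_{L^2(D)}\leq2e^{6\sqrt M}\big(\|B\|_{L^2(Q_T)}+M\|g\|_{L^2(0,2)}\big).
\end{equation}
This also holds if $M=0$, since then $F=B$.

For $|t|<1$, the triangle $\Delta(0,t)$ has area $1$, its part in $\{s>0\}$ lies in $D$, and $F$ vanishes on the remainder. The integral in \eqref{reflection} is therefore at most $\|F\|_{L^2(D)}$ in absolute value. Taking the $L^2(-1,1)$-norm of \eqref{reflection} and using \eqref{parseval} and \eqref{boundF}, we conclude that
\begin{equation*}
\|(\varphi_0,\varphi_1)\|_{L^2(\Omega)\times H^{-1}_{(0)}(\Omega)}
\leq\tfrac1{\sqrt2}\|g\|_{L^2(0,2)}+\|F\|_{L^2(D)}
\leq e^{8\sqrt M}\big(\|g\|_{L^2(0,2)}+2\|B\|_{L^2(Q_T)}\big),
\end{equation*}
because $1+2M\leq e^{2\sqrt M}$. Since $(a+2b)^2\leq5(a^2+b^2)$ and $T\geq2$, this proves \eqref{obs}.
\end{proof}

\section{Conclusion and perspectives}\label{sec4}

Theorem \ref{main} contains \cite[Theorem 1]{Cla24}, with $C=16$ for every $T>2$, and can be used in its place in the controllability arguments of that paper. Three comments are in order.

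\begin{enumerate}
\item \textbf{The square root.} The kernel $k$ is integrated over two variables, so its mass is of order $\lambda^{-2}$. This is why $\lambda$ of order $\|A\|_{L^\infty}^{1/2}$ is enough. We have not tried to optimize the numbers $5$ and $16$.

\item \textbf{The observation time.} As is classical, \eqref{obs} fails for $T<2$, whatever the constant, even if $A=B=0$. Indeed, the functions $\cos\omega_nt$, $\sin\omega_nt$ form an orthonormal basis of $L^2(0,2)$. Every element of $L^2(0,2)$ is thus the trace of a free solution, including the non-zero ones that vanish on $(0,T)$.

\item \textbf{Higher dimensions.} The proof relies on solving the Cauchy problem from the side $x=1$ with a bounded kernel. This is specific to one space dimension, and we obtain no information on the multi-dimensional question raised in \cite[Section 6]{Cla24}.
\end{enumerate}

\end{document}
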